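# The Approximation Threshold of Teaching under Deductive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC teaching, a teacher selects examples for a learner whose consistency checks fail at random. The known optimal teachers use exhaustive search. Without errors the problem is Set Cover, which has no constant-factor approximation unless P = NP. We determine the approximation threshold when errors are present.

Suppose that all error probabilities lie in $[\eta,1-\eta]$, depending arbitrarily on concept and example, and that examples may be repeated. We compute in polynomial time a teaching set whose size is within a factor $1/(4\eta(1-\eta))+\varepsilon$ of the optimum, with no loss in accuracy or confidence. Any smaller constant than $1/(4\eta(1-\eta))$ would imply NP ⊆ BPP. For errors in $[\eta,\eta']$ with $\eta'\le 1/2$, the threshold for quasi-polynomial time is the variance ratio $\eta'(1-\eta')/(\eta(1-\eta))$. In particular, uniform errors admit an approximation scheme.

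The algorithms cover exact identification at every confidence bounded away from and above one half. They cover approximate teaching when the allowed failure probability is polynomially small in the number of acceptable concepts. Without such a confidence requirement, or without repetitions, even deciding whether a teaching set exists is hard.

## 1 Introduction

A learner who induces a concept from examples must repeatedly check whether a candidate concept agrees with an example. Classical machine teaching takes these checks to be infallible. Each example then eliminates a fixed set of concepts, and finding a smallest teaching set is Set Cover (Goldman and Kearns, 1995). For a concept class $C$, the best polynomial-time approximation factor is therefore about $\ln|C|$, unless P = NP (Feige, 1998; Dinur and Steurer, 2014).

Several models soften this picture. Walsh and Goschin (2012) teach noisy concepts. Zhu (2013) teaches Bayesian learners by heuristically rounding a convex program. Singla et al. (2014) teach a noise-tolerant learner within a logarithmic factor of the optimum for a stricter error target.

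Motivated by humans and language models, Telle, Håvardstun and Hernández-Orallo (2026) placed the noise in the checks themselves. Their *prudent learner* counts the checks that each concept passes and picks a concept with the highest count. They ask for effective algorithms to teach this learner. They give exhaustive algorithms, heuristics without guarantees, and lower bounds for exact optimization. All of those lower bounds use instances with zero error, so they leave open how well one can efficiently teach a learner who does make mistakes.

We answer this question. If every error probability lies in $[\eta,1-\eta]$, the logarithmic barrier is replaced by the constant
$$\rho=\frac{1}{4\eta(1-\eta)},$$
and this constant is exact (Theorems 1 and 3). It is about $2.78$ for $\eta=0.1$ and equals $4/3$ for $\eta=1/4$, however large the concept class is.

The constant has a simple explanation. An efficient teacher can optimize a distribution over examples and sample from it. A check on a sampled example has variance at most $1/4$. An optimal teacher can remove the variance due to sampling by designing the set carefully, but cannot remove the learner's own variance, which is at least $\eta(1-\eta)$. We prove that this ratio bounds the advantage of the optimal teacher at every scale of deviation, and that recovering any constant part of the advantage is NP-hard.

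Our rounding uses the method of conditional expectations (Raghavan, 1988). The main reduction builds on the partition systems of Feige (1998). The closest results in spirit are those of Barman, Fawzi and Fermé (2021), who show that a Poisson rounding ratio is optimal for concave coverage, and of Charikar, Newman and Nikolov (2011), who show that zero discrepancy is hard to distinguish from random-like discrepancy. Neither applies directly here, since the probability of successful teaching is not even monotone in the teaching set.

Section 2 gives the definitions. Section 3 compares designed examples with sampled ones. Section 4 gives the algorithms. Section 5 shows that their factors are optimal and that their assumptions are needed.

## 2 Definitions

We follow Telle et al. (2026). An instance has finite sets $X$ of examples and $C$ of Boolean concepts, a target $c^*\in C$, and rational errors $\gamma(c,x)$. When $x$ is shown with label $c^*(x)$, concept $c$ passes its check with probability
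$$p_c(x)=\begin{cases}1-\gamma(c,x)&\text{if }c(x)=c^*(x),\\ \gamma(c,x)&\text{otherwise.}\end{cases}$$
All checks are independent. We make one change to their setting: a teaching set $S$ is a **multiset**, and each occurrence of an example is checked afresh. This changes nothing when there are no errors, and Theorem 4 shows that it is necessary for any approximation guarantee.

The concepts are split into nonempty sets $G$ of **good** and $B$ of **bad** concepts. In teaching for identification, $G$ consists of the concepts that agree with $c^*$ on at least a fraction $q$ of $X$. Thus $q=1$ gives $G=\{c^*\}$. Teaching for employment uses another similarity measure. Theorem 1 allows any partition, so it covers both.

Let $N_c$ be the number of checks that $c$ passes on $S$. Ties are resolved against the teacher, so we define
$$\mathrm{fail}(S)=P\Big[\max_{b\in B}N_b\ge\max_{g\in G}N_g\Big],\qquad \mathrm{OPT}(\delta)=\min\{|S|:\mathrm{fail}(S)\le\delta\}.$$
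Dynamic programming computes $\mathrm{fail}(S)$ exactly in polynomial time (Telle et al., 2026, Lemma 1).

As a small case, take one good and one bad concept, with all errors equal to $0.1$. One example on which they differ gives success probability $0.81$. Adding an example on which they agree lowers it to $0.81\cdot0.91+0.18\cdot0.09=0.7533$. So the monotonicity asserted in Theorem 1 of Telle et al. does not hold as stated, and we do not use it.

Put $v_0=\eta(1-\eta)$, so that $\rho=1/(4v_0)$. For a distribution $\mu$ on $X$, let
$$m_c(\mu)=\mathbb E_\mu\, p_c(x),\qquad v_c(\mu)=\mathbb E_\mu\, p_c(x)(1-p_c(x)).$$
We write $m_c(S)$ and $v_c(S)$ when $\mu$ is uniform on $S$. The standard normal distribution function is $\Phi$.

Let $D(\theta\|m)$ be the binary relative entropy. Let $D_+$ equal $D$ when $\theta>m$ and $0$ otherwise, and let $D_-=D-D_+$. A sum $N$ of $k$ independent Bernoulli variables with mean $km$ satisfies (Hoeffding, 1963)
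$$P[N\ge\theta k]\le e^{-kD_+(\theta\|m)},\qquad P[N\le\theta k]\le e^{-kD_-(\theta\|m)}.\tag{1}$$
For $\theta\in[0,1]$ and $m\in[\eta,1-\eta]$ we have
$$2(\theta-m)^2\le D(\theta\|m)\le(\theta-m)^2/v_0.\tag{2}$$
On the same domain, for each fixed $\varepsilon>0$,
$$D_\pm(\theta'\|m')\le(1+\varepsilon)D_\pm(\theta\|m)+O(d^2),\qquad d=|\theta-\theta'|+|m-m'|.\tag{3}$$
For small $d$, this follows because $D(\theta\|m)/(\theta-m)^2$ extends to a positive uniformly continuous function, and $(y+d)^2\le(1+\varepsilon/3)y^2+(1+3/\varepsilon)d^2$. For larger $d$ it follows because $D$ is bounded.

## 3 Designed and sampled examples

Bound (1) depends only on the mean, so it also holds when the examples are sampled. We show that no design of the examples improves its exponent by more than the factor $\rho$. The first step is an elementary inequality, related to the contraction bound of Hopf (1963).

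**Lemma 1.** *Let $r_1,\dots,r_k\in(0,1)$ have average $\theta$. Suppose that their odds $r_i/(1-r_i)$ are within a factor $R^2$ of each other, where $R=(1-\eta)/\eta$. Then the average of $r_i(1-r_i)$ is at least $\theta(1-\theta)/\rho$.*

*Proof.* Let $a=\min r_i$, $b=\max r_i$, $y=\sqrt{b(1-a)}$ and $y'=\sqrt{a(1-b)}$. The variance of the numbers $r_i$ is at most
$$(b-\theta)(\theta-a)=\theta(1-\theta)(y^2+y'^2)-ab(1-\theta)^2-(1-a)(1-b)\theta^2.$$
By the AM–GM inequality this is at most $\theta(1-\theta)(y-y')^2$. Cauchy–Schwarz gives $y+y'\le1$, and $y/y'\le R$ by assumption. Hence $0\le y-y'\le(R-1)/(R+1)=1-2\eta$. The average of $r_i(1-r_i)$ is $\theta(1-\theta)$ minus the variance, and $1-(1-2\eta)^2=1/\rho$. ∎

**Lemma 2.** *For $\eta\in(0,1/2]$ and $\varepsilon>0$ there are $c_0,\zeta>0$ with the following property. Let $N$ be a sum of $k\ge1$ independent Bernoulli variables with parameters $p_i\in[\eta,1-\eta]$ of average $m$, and let $\theta\in[0,1]$. Then:*

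*(a) $P[N\ge\theta k]\ge c_0\exp\big(-(1+\varepsilon)\rho kD_+(\theta\|m)\big)$.*

*(b) If $\theta\le m+\zeta$, then $P[N\ge\theta k]\ge c_0\exp\big(-(1+\varepsilon)k(\theta-m)_+^2/(2v_0)\big)$.*

*The symmetric statements hold for lower tails.*

*Proof.* We may assume $\theta\ge m$. Let $\theta'=\min(1,\theta+s/\sqrt k)$ for a large constant $s$. Under any parameters $r_i$ of average $\theta'$, Chebyshev's inequality gives $N\ge\theta k$ with probability at least $1-1/(4s^2)$. The data processing inequality for relative entropy therefore gives
$$\Big(1-\frac1{4s^2}\Big)\ln\frac1{P[N\ge\theta k]}\le\sum_iD(r_i\|p_i)+\ln2.\tag{4}$$

For (a), obtain $r_i$ by multiplying the odds of each $p_i$ by $e^\lambda$. View $F=\frac1k\sum_iD(r_i\|p_i)$ as a function of the average $u$ of the $r_i$. Then $F(m)=F'(m)=0$ and $F'(u)=\lambda$. By Lemma 1,
$$F''(u)=\Big(\frac1k\sum_i r_i(1-r_i)\Big)^{-1}\le\frac{\rho}{u(1-u)}=\rho\,\frac{\partial^2}{\partial u^2}D(u\|m).$$
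So $F(\theta')\le\rho D(\theta'\|m)$, including at $\theta'=1$ by continuity. Now apply (4), and (3) with a smaller $\varepsilon$.

For (b), bounded $k$ is covered by $P[N=k]\ge\eta^k$. For larger $k$ we have $\theta'-m\le2\zeta$, and we take $r_i=p_i+\theta'-m$. Taylor's theorem gives $D(r_i\|p_i)\le(\theta'-m)^2/(2(v_0-2\zeta))$. For small $\zeta$, the claim follows from (4). ∎

## 4 Computing near-optimal PAC teaching sets

### 4.1 Two subroutines

For integers $0\le t\le K$, put $u_t(m)=\exp(-KD_+(t/K\,\|\,m))$. A **program** is specified by rational linear constraints, a set $B'\subseteq B$, integer thresholds $t_j$ and rational bounds $\beta_j$. It asks for a distribution $\mu$ on $X$ that satisfies the linear constraints and, for all $j$,
$$Km_b(\mu)\le t_j-\lceil\sqrt K\rceil\quad(b\in B'),\qquad\sum_{b\in B'}u_{t_j}(m_b(\mu))\le\beta_j.\tag{5}$$

**Lemma 3.** *If a program is feasible, we can find a solution with each $\beta_j$ replaced by $2\beta_j$, in time polynomial in its length and $K$.*

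*Proof.* For $m\le\theta=t/K$, the function $u_t$ is a positive rational multiple of $m^t(1-m)^{K-t}$. Its second derivative has the sign of
$$K(\theta-m)^2-\theta(1-m)^2-(1-\theta)m^2.$$
So $u_t$ is convex on the range allowed by (5). Its logarithmic derivative lies in $[0,K/v_0]$. Its linear interpolation on a grid of spacing at most $v_0/(2K)$ is therefore convex and lies between $u_t$ and $2u_t$. Replacing $u_t$ by this interpolation and $\beta_j$ by $2\beta_j$ gives a feasible linear program of polynomial size. ∎

A **test** of a multiset is a quantity $\sum_{b\in B'}P[N_b\ge t]$ or $P[N_g\le t]$. Its **bound** under $\mu$ is $\sum_{b\in B'}u_t(m_b(\mu))$ or $\exp(-KD_-(t/K\,\|\,m_g(\mu)))$, respectively.

**Lemma 4.** *Fix $d\ge1$. Given $\mu$, $K$, a list of $W$ tests and at most $d$ distinguished concepts, we can compute a multiset $S'$ of size $K$ such that:*

- *each test is at most $2W$ times its bound;*
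- *for each distinguished $c$, both $m_c(S')-m_c(\mu)$ and $v_c(S')-v_c(\mu)$ are $o(K^{-1/2})$, uniformly over instances.*

*The computation is deterministic and takes time polynomial in the input length and $K$.*

*Proof.* Divide $[0,1]$ into $R=\lceil K^{1/(2d)}\rceil$ equal parts. Group the examples into at most $R^d$ cells according to the parts containing $p_c(x)$ for the distinguished $c$. Lay the examples out along the unit interval, cell by cell, giving $x$ length $\mu(x)$. Independently for $i=1,\dots,K$, draw the example at a uniform point of $[(i-1)/K,i/K)$.

Over both the draws and the checks, each $N_c$ is a sum of independent Bernoulli variables with mean $Km_c(\mu)$. By (1), the expectation of each test is at most its bound.

All but at most $R^d$ draws are confined to one cell. So for distinguished $c$, the statistics $Km_c(S')$ and $Kv_c(S')$ have variance at most $V=K/R^2+R^d=o(K)$.

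Form a potential by adding each test divided by $2W$ times its bound, and the squared deviation of each statistic divided by $4dV$. Tests that are empty sums are omitted. The potential has expectation at most $1$. Its conditional expectations are computable by dynamic programming, so we can fix the draws one at a time while keeping it at most $1$. At the end every term is at most $1$, which gives both claims. ∎

### 4.2 A polynomial-time teacher

**Theorem 1.** *Fix $\eta\in(0,1/2)$ and $\varepsilon>0$. There are a constant $A$ and a deterministic algorithm with the following property. The input is an instance with all errors in $[\eta,1-\eta]$, a budget $k_{\max}$, and a rational $\delta>0$ such that either*

*(i) $\delta\le(2|G|)^{-A}$, or*

*(ii) $|G|=1$ and $\delta\le1/2-\varepsilon$.*

*The algorithm runs in time polynomial in the input length and $k_{\max}$. It either correctly reports that $\mathrm{OPT}(\delta)>k_{\max}$, or returns $S'$ with*
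$$\mathrm{fail}(S')\le\delta\qquad\text{and}\qquad|S'|\le\Big(\frac1{4\eta(1-\eta)}+\varepsilon\Big)\mathrm{OPT}(\delta).$$

*Proof.* We may take $\eta$ and $\varepsilon<1/4$ rational. Put $\alpha=1+\varepsilon$. We prove the factor $\alpha^3\rho+\varepsilon$, which suffices after rescaling $\varepsilon$. In Algorithm 1, $k_0$ is a large constant. The guesses are described in the two cases below, and there are polynomially many of them.

> **Algorithm 1.** For $k=1,\dots,k_{\max}$:
>
> 1. If $k\le k_0$, let the candidates be all multisets of size $k$.
> 2. Otherwise put $K=\lceil\alpha^3\rho k\rceil$. For each guess, apply Lemma 3 to its program. Round each solution found to a candidate of size $K$ by Lemma 4.
> 3. Evaluate every candidate exactly. If one has failure probability at most $\delta$, return it.
>
> If nothing was returned, report $\mathrm{OPT}(\delta)>k_{\max}$.

Let $S$ have size $k>k_0$ and $\mathrm{fail}(S)\le\delta$. We must show that some guess succeeds in round $k$. Write $m_c=m_c(S)$ and $v_c=v_c(S)$.

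**Case 1: $\delta\le(2|G|)^{-A}$.**

Put $\ell=\ln(1/\delta)$, and let $h$ be a large constant. Let $H$ consist of the $h$ good concepts with the largest means, or of all of $G$ if $|G|<h$. The guess is $H$ together with the numbers $\tilde m_g=\max(\eta,\lfloor km_g\rfloor/k)$ for $g\in H$. Define
$$Q(\theta)=\exp\Big(-K\sum_{g\in H}D_-(\theta\|\tilde m_g)\Big),\qquad U(\theta)=\sum_{b\in B}e^{-KD_+(\theta\|m_b)}.$$
We claim that, for suitable $h$ and $A$,
$$Q(\theta)\min(1,U(\theta))\le2\delta^{1+\varepsilon/2}\qquad\text{for all }\theta\in[0,1].\tag{6}$$

*Proof of (6).* If $|H|=h$ and $\theta\le\min_{H}\tilde m_g-\sqrt{\ell/(hk)}$, then (2) gives $Q(\theta)\le\delta^2$. Otherwise put
$$d=\sqrt{\ell/(hk)}+1/k+\sqrt{\ln(2|G|)/k},\qquad\theta'=\min(1,\theta+d).$$
By (1) and (2), with probability at least $1/2$ every good concept outside $H$ has count at most $\theta'k$. Independence and the inequality $1-e^{-y}\ge\frac12\min(1,y)$ then give
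$$\delta\ge\frac14\prod_{g\in H}P[N_g\le\theta k]\cdot\min\Big(1,\sum_bP[N_b\ge\theta'k]\Big).$$
Apply Lemma 2(a) and then (3) to each probability. Use $\alpha^2\rho k\le K/\alpha$ and $\sum_b y_b^{1/\alpha}\ge(\sum_b y_b)^{1/\alpha}$. This gives
$$\delta\ge c_1^{h+1}e^{-c_2kd^2}\big(Q(\theta)\min(1,U(\theta))\big)^{1/\alpha},$$
where $c_1,c_2>0$ depend only on $\eta$ and $\varepsilon$.

We have $kd^2\le3(\ell/h+1+\ell/A)$ and $\ell\ge A\ln2$. Choosing first $h$ and then $A$ large makes $c_1^{h+1}e^{-c_2kd^2}\ge\delta^{\varepsilon/4}$. Since $\alpha(1-\varepsilon/4)\ge1+\varepsilon/2$, we obtain (6), even without the factor $2$.

*The program.* Let $J=\lceil(1+\varepsilon/4)\log_2(1/\delta)\rceil$. The function $Q$ is nondecreasing, $Q(1)=1$, and each $Q(t/K)$ is rational. For $0\le j\le J$, let $t_j$ be the least integer in $[0,K]$ with $Q(t_j/K)\ge2^{-j}$. Let $\beta_j$ be $2^{j+1}\delta^{1+\varepsilon/2}$ rounded up to a power of two. We use these thresholds and bounds, the set $B'=B$, and the linear constraints $m_g(\mu)\ge\tilde m_g$ for $g\in H$.

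For large $A$ we have $\beta_j\le8\delta^{\varepsilon/4}\le e^{-4/v_0}<1$. So (6) gives $U(t_j/K)\le\beta_j$. Applying (2) to each term gives $t_j-Km_b\ge2\sqrt K$. Thus the uniform distribution on $S$ is feasible.

*The rounding.* Round the solution from Lemma 3, using the tests $\sum_bP[N_b\ge t_j]$ and $P[N_g\le t_j-1]$ for all $j$ and all $g\in H$. There are $W\le(h+1)(J+1)$ tests. On the resulting $S'$, let $Y=\max_HN_g$ and $M=\max_BN_b$. Then
$$P[Y<t_j]\le(2W)^hQ((t_j-1)/K)\le(2W)^h2^{-j},\qquad P[M\ge t_j]\le4W\beta_j.$$
Split according to the position of $Y$ among $t_J\le\dots\le t_0$. As $Y$ and $M$ are independent,
$$\mathrm{fail}(S')\le P[Y<t_J]+P[M\ge t_0]+\sum_{j=1}^JP[Y<t_{j-1}]\,P[M\ge t_j]=O(\ell^{h+2})\,\delta^{1+\varepsilon/4}.$$
This is at most $\delta$ when $A$ is large.

**Case 2: $G=\{g\}$ and $2^{-A}\le\delta\le1/2-\varepsilon$.**

Here we cannot afford to lose constant factors in the failure probability. We therefore isolate a bounded number of close rivals and treat them jointly.

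By compactness, there is a rational $\kappa\in(0,\varepsilon/4)$ such that, for every $\delta$ in this range,
$$\Phi\big(\sqrt\alpha\,\Phi^{-1}(1-\delta-2\kappa)\big)\ge1-\delta+2\kappa.\tag{7}$$
Put $L=\ln(1/\kappa)$. Let $t\ge0$ be the least integer with $\sum_bP[N_b\ge t]\le L$ on $S$. If $t\ge1$, then some bad count reaches $t-1$ with probability at least $1-\kappa$, and success then requires $N_g\ge t$. So for every $H\subseteq B$,
$$P[N_g\ge t\text{ and }N_g>N_b\text{ for all }b\in H]\ge1-\delta-\kappa.\tag{8}$$
This also holds when $t=0$. In particular $\theta=t/k\le1$.

Choose a constant $Z\ge2$ with $Le^{-2\varepsilon Z^2}/c_0\le\kappa/8$. The **rivals** are
$$H=\{b\in B:m_b\ge\theta-Z/\sqrt k\}.$$
By Lemma 2(a) and (2), each rival reaches $t$ with probability bounded below by a positive constant. Hence $|H|=O(1)$.

*The program.* The guess is $t$, $H$, and the integers $\lfloor km_c\rfloor$ and $\lfloor kv_c\rfloor$ for $c\in H\cup\{g\}$. The linear constraints place $km_c(\mu)$ and $kv_c(\mu)$ in the corresponding closed unit intervals. We take $B'=B\setminus H$, a single threshold $t'=\lceil\theta K\rceil$, and the bound $\kappa/4$.

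For $b\in B'$ we have $t'-Km_b\ge2\sqrt K$ and $D_+(\theta\|m_b)\ge2Z^2/k$. Since $K-\alpha\rho k\ge\varepsilon k$, Lemma 2(a) gives
$$u_{t'}(m_b)\le e^{-KD_+(\theta\|m_b)}\le P[N_b\ge t]\,e^{-2\varepsilon Z^2}/c_0.\tag{9}$$
These terms sum to at most $\kappa/8$, so the uniform distribution on $S$ is feasible.

*The rounding.* Round the solution with the single test $\sum_{B'}P[N_b\ge t']$ and with $H\cup\{g\}$ distinguished. On the resulting $S'$, the probability that some concept in $B'$ reaches $t'$ is at most $\kappa$.

It remains to beat the rivals. Let $z$ be a standard Gaussian vector indexed by $H\cup\{g\}$. Let $\Omega$ be the convex set defined by
$$m_g+z_g\sqrt{v_g/k}>\max\Big(\theta,\ \max_{b\in H}\big(m_b+z_b\sqrt{v_b/k}\big)\Big).$$
Since $v_c\ge v_0$, the Berry–Esseen theorem shows that $N_c/k$ on $S$ is within Kolmogorov distance $o(1)$ of $m_c+z_c\sqrt{v_c/k}$. By Lemma 4, the same holds for $N_c/K$ on $S'$ and $m_c+z_c\sqrt{v_c/K}$.

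The event in (8) restricts each count to a half-line when the others are fixed. We may therefore replace the boundedly many counts by Gaussians one at a time. For large $k_0$ this gives
$$P[z\in\Omega]\ge1-\delta-2\kappa>1/2.$$
Likewise, on $S'$ the probability that $g$ reaches $t'$ and beats all rivals is at least $P[z\in s\Omega]-o(1)$, where $s=\sqrt{K/k}\ge\sqrt\alpha$.

The inequality of Landau and Shepp (1970) states that if a convex set $\Omega$ has standard Gaussian measure at least $\Phi(r)$ with $r>0$, then $s\Omega$ has measure at least $\Phi(sr)$ for every $s\ge1$. By (7), the success probability on $S'$ is therefore at least $1-\delta+2\kappa-o(1)-\kappa\ge1-\delta$. ∎

The proof has three further consequences.

- In Case 1, drawing $K$ independent examples from $\mu$ passes all tests with probability at least $1/2$, by Markov's inequality. So learning from a well-chosen distribution needs at most $\rho+\varepsilon$ times as many examples as optimal teaching.
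- Suppose that $\delta\le(2|C|)^{-A}$. By trying the at most $|C|$ relevant values of $q$, we match the best accuracy attainable with $k$ examples while using at most $(\rho+\varepsilon)k$.
- Deleting good concepts cannot decrease the failure probability. So for any $G$ and any $\delta\le1/2-\varepsilon$, we are within a factor $\rho+\varepsilon$ of every teaching set on which one fixed good concept beats all bad concepts with probability at least $1-\delta$.

### 4.3 Errors in a narrower range

For $0<\eta\le\eta'\le1/2$, put
$$\rho'=\frac{\eta'(1-\eta')}{\eta(1-\eta)}.$$
This equals $1$ for uniform errors and equals $\rho$ when $\eta'=1/2$.

**Theorem 2.** *Fix $\eta$ and $\eta'$ as above. If all errors lie in $[\eta,\eta']$ and $c^*\in G$, then Theorem 1 holds with factor $\rho'+\varepsilon$, and with the running time multiplied by $|X|^{O(\log(|C|/\delta))}$.*

*Proof.* Run Algorithm 1 with $\rho'$ in place of $\rho$, and with $k_0=A'\ln(|C|/\delta)$ for a large constant $A'$.

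When $\theta,m\ge1-\eta'-2\zeta$, Taylor's theorem gives $D(\theta\|m)\ge(\theta-m)^2/(2\eta'(1-\eta')+4\zeta)$. Combine this with Lemma 2(b), applied with $\varepsilon/2$. For a small constant $\zeta$, it follows that Lemma 2(a) holds with $\rho'$ in place of $\rho$, for both tails, whenever
$$\theta\ge1-\eta'-\zeta\quad\text{and}\quad|\theta-m|\le\zeta.\tag{10}$$
It also holds whenever the exponent is zero. Choose $A'$ so that $k>k_0$ implies $|C|e^{-k\zeta^2/2}\le\kappa\delta^2/8$, and $d\le\zeta/2$ in Case 1. Note that $m_{c^*}\ge1-\eta'$.

In Case 1 we only need to re-establish (6). If some $g\in H$ has $\tilde m_g>\theta+\zeta/2$, then $Q(\theta)\le\delta^2$. Otherwise every good mean is at most $\theta+\zeta$, and so $\theta\ge1-\eta'-\zeta$. The bad concepts with $m_b<\theta-\zeta/2$ contribute at most $\delta^2$ to $U(\theta)$, which the factor $2$ in (6) absorbs. Once they are removed, every use of Lemma 2(a) satisfies (10) or has exponent zero.

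In Case 2 we have $g=c^*$. Restrict the definition of $t$ to integers $t\ge(1-\eta'-\zeta)k$. If $t=\lceil(1-\eta'-\zeta)k\rceil$, then $P[N_g<t]\le\kappa$ by (1), so (8) still holds. Concepts with $m_b<\theta-\zeta$ contribute at most $\kappa/8$ to the sum in the program. The other concepts in $B'$ satisfy (10), hence (9), and also contribute at most $\kappa/8$. The rest of the proof is unchanged. ∎

## 5 Lower bounds

### 5.1 The factors are optimal

**Theorem 3.** *Fix $0<\eta<\eta'\le1/2$, $\varepsilon>0$ and $\delta\in(0,1/2)$. Given $k$ in unary and an identification instance with $q=1$ and all errors in $[\eta,\eta']$, it is NP-hard under randomized reductions to distinguish the following cases.*

- *Yes: some set of $k$ distinct examples has failure probability at most $\delta$.*
- *No: every multiset of size at most $(\rho'-\varepsilon)k$ has failure probability at least $1-\delta$.*

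Taking $\eta'=1/2$ shows that the factor in Theorem 1 is optimal unless NP ⊆ BPP. The factor in Theorem 2 is optimal unless NP has randomized quasi-polynomial algorithms.

*Proof.* We reduce from Label Cover. An instance is a bi-regular bipartite graph with edge set $E$, a label set for each vertex, and for each edge $uw$ a map $\pi_{uw}$ from labels of the left vertex $u$ to labels of the right vertex $w$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. For every $s>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $s$ of the edges (Arora et al., 1998; Raz, 1998; Feige, 1998).

**Parameters.** We may assume $\varepsilon<\rho'-1$. Choose a rational $a\in(0,1/2]$, with denominator $h$, such that $m_0=1-\eta-a(1-2\eta)$ satisfies
$$1-m_0\le\eta',\qquad\rho_1:=m_0(1-m_0)/v_0\ge\rho'-\varepsilon/2.$$
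Put $v=m_0(1-m_0)$ and $v_1=a(1-a)(1-2\eta)^2$. Then $v=v_0+v_1$.

Choose a small constant $\xi>0$. Then choose $T\ge\max(8h\rho_1^2/\xi,\ 4\rho_1^2/\xi^2)$ and $s\le\xi/(2h^2T^3)$. Choose $Z>0$ with $e^{-2Z^2}\le\delta/2$. Put
$$k=h|E|,\qquad n=k^{\lceil20\rho_1/\varepsilon\rceil},$$
and take a rational $\Delta>0$ with $k\Delta^2=(2+o(1))(1+\xi)v_0\ln n$. We assume that $k$ is large.

**Construction.** There are $h$ *layers*. In each layer, each left vertex $u$ owns $\deg(u)$ *slots*, giving $k$ slots in total. An example is a pair $(i,\sigma)$ of a slot and a label of its owner. The target is identically $0$ and has error $1-m_0-\Delta$ everywhere.

We draw $n$ bad concepts independently, each with error $\eta$ everywhere. To draw a concept $b$, first partition the slots into *blocks*, each containing one slot from every layer, and give each example a *key*. A fair coin decides between two ways of doing this.

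- *Type 1.* Independently in each layer, every left vertex sends its slots to its neighbors by a uniformly random bijection, and every right vertex orders the slots it receives uniformly at random. The slots in the same position at a right vertex $w$ form a block. If slot $i$ of this block is owned by $u$, the key of $(i,\sigma)$ is the pair consisting of the block and $\pi_{uw}(\sigma)$.
- *Type 2.* Each layer is ordered uniformly at random, and the slots in the same position form a block. The key of an example is its block.

Independently for each key, *mark* a uniformly random set of $ah$ of the $h$ slots of its block. Set $b(i,\sigma)=1$ exactly when $i$ is marked for the key of $(i,\sigma)$. So $p_b$ equals $\eta$ on marked examples and $1-\eta$ on the others, and its expectation is $m_0$.

Marks in different blocks are independent, so $b$ equals any fixed function with probability at most $(1-a)^{|E|}$. With probability $1-o(1)$, all concepts are therefore distinct and $G=\{c^*\}$.

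**Completeness.** Given a satisfying labeling, take from each slot the example carrying the label of its owner. The examples in a block share a key, so exactly $ak$ examples are marked for every $b$. Each $N_b$ thus has mean $m_0k$ and variance $v_0k$. Bernstein's inequality gives
$$P[N_b\ge(m_0+\Delta)k-Z\sqrt k]\le n^{-1-\xi+o(1)}.$$
The target falls below this threshold with probability at most $\delta/2$. The failure probability is at most $\delta/2+o(1)$.

**Soundness.** Suppose that no labeling satisfies more than a fraction $s$ of the edges. The empty multiset always fails, so fix $S$ of size $K$ with $1\le K\le(\rho_1-\varepsilon/2)k$. Put $t=\min(K,(m_0+\Delta)K+Z\sqrt K)$. We will show that, over the choice of $b$ and its checks,
$$P[N_b\ge t]\ge k^3/n.\tag{11}$$
For bounded $K$ this follows from $P[N_b=K]\ge\eta^K$. So assume that $K$ exceeds a large constant.

*Step 1: few marks cancel.* Fix the type and the blocks. For each key $\omega$ used by $S$, choose as its *leader* a slot that contributes the most examples with that key. Let $\lambda_\omega$ be their number, and let $\lambda'_\omega$ be the number contributed by the other slots. Put $y_\omega=\lambda_\omega-\lambda'_\omega/(h-1)$. Then $y_\omega\ge0$ and $y_\omega\ge(\lambda_\omega+\lambda'_\omega)-2\lambda'_\omega$.

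We claim that, with probability at least $1/4$ over the type and the blocks, there are $r\in\{1,\sqrt T\}$ and a nonempty set $\mathcal K$ of used keys with
$$|\mathcal K|\le K/r^2,\qquad r\sum_{\omega\in\mathcal K}y_\omega\ge(K-4\xi k)_+.\tag{12}$$
Call a slot *crowded* if it holds more than $T$ examples of $S$, counted with multiplicity.

Suppose first that the crowded slots hold at most $\xi k$ examples, and condition on Type 1. Say that a block *clashes* if two of its uncrowded slots contribute examples with the same key.

Fix two distinct layers and define a random labeling. Each left vertex takes the label of a random example of $S$ in a random one of its slots in the first layer. Each right vertex picks a random neighbor, does the same for that neighbor in the second layer, and projects the result. Empty slots give arbitrary labels. For a random edge, bi-regularity shows that the two chosen slots are distributed as the corresponding slots of a random block. If these two slots clash, the edge is satisfied with probability at least $1/T^2$. Summing over pairs of layers, a random block clashes with probability at most $h^2T^2s$.

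By Markov's inequality, with probability at least $1/2$ the uncrowded slots of clashing blocks hold at most $2h^2T^3sk\le\xi k$ examples. For a key in a block that does not clash, $\lambda'_\omega$ is at most the contribution of the crowded slots. Hence $\sum_\omega\lambda'_\omega\le2\xi k$. So (12) holds with $r=1$ and with $\mathcal K$ the set of all used keys.

Suppose next that the crowded slots hold more than $\xi k$ examples, and condition on Type 2. Let $\mathcal K$ be the set of blocks containing a crowded slot. There are at most $K/T$ crowded slots. For each of them, the other slots of its block hold at most $K/|E|$ examples in expectation. So with probability at least $1/2$,
$$\sum_{\mathcal K}\lambda'_\omega\le2h\rho_1^2k/T\le\xi k/4.$$
Then $\sum_{\mathcal K}y_\omega\ge\xi k/2\ge K/\sqrt T$, and (12) holds with $r=\sqrt T$.

*Step 2: lucky marks.* Fix a type and blocks for which (12) holds. Put $\beta=\Delta v_1/(v(1-2\eta))$. The leaders are unmarked for their keys independently, each with probability $1-a$. Let $\mathcal E$ be the event that at least a fraction $1-a+r\beta$ of the keys in $\mathcal K$ have an unmarked leader. Lemma 2(b), with $a$ in place of $\eta$, gives
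$$P[\mathcal E]\ge\Omega(1)\exp\Big(-(1+\xi)\frac{K\Delta^2v_1}{2v^2}\Big).\tag{13}$$

Condition on $\mathcal E$. By symmetry, the leader of each key in $\mathcal K$ is unmarked with the same probability $1-a+\beta'$, where $\beta'\ge r\beta$. Each other slot is unmarked for that key with probability $1-a-\beta'/(h-1)$. Keys outside $\mathcal K$ are unaffected. Therefore
$$\mathbb E[Km_b(S)\mid\mathcal E]=m_0K+(1-2\eta)\beta'\sum_{\mathcal K}y_\omega\ge m_0K+\frac{\Delta v_1}{v}(K-4\xi k)_+.$$
A random variable in $[0,K]$ is at least its mean minus $1$ with probability at least $1/(K+1)$. Also $\min(K,4\xi k)\le2\sqrt{\xi kK}$. So with conditional probability at least $1/(K+1)$,
$$\frac{t-Km_b(S)}{\sqrt K}\le\Lambda:=\frac{\Delta v_0}{v}\sqrt K+2\Delta\sqrt{\xi k}+Z+1.$$

*Step 3: lucky checks.* For such a concept $b$ we also have $t/K-m_b(S)\le\Delta+(Z+1)/\sqrt K\le\zeta$. By Lemma 2(b), its count reaches $t$ with probability at least $\Omega(1)\exp(-(1+\xi)\Lambda^2/(2v_0))$. Since $v_0+v_1=v$, this exponent and the one in (13) add up to at most
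$$\frac{K\Delta^2}{2v}+O(\sqrt\xi)\ln n=\Big(\frac K{\rho_1k}+O(\sqrt\xi)\Big)\ln n\le\Big(1-\frac\varepsilon{4\rho_1}\Big)\ln n,$$
provided $\xi$ is small enough. Multiplying the probabilities from the three steps gives $P[N_b\ge t]=\Omega(k^4/n)$. This proves (11).

*Union bound.* For the $n$ drawn concepts, the numbers $P[N_b\ge t\mid b]$ are independent and lie in $[0,1]$. By (11) and the Chernoff bound, their sum is at least $k^3/2$ except with probability $e^{-k^3/8}$. There are only $e^{O(k\log k)}$ multisets to consider, so with probability $1-o(1)$ this holds for all of them.

For each such multiset, some bad count reaches $t$ with probability $1-o(1)$. The target's count is at most $t$ with probability at least $1-\delta/2$. Hence $\mathrm{fail}(S)\ge1-\delta$. ∎

### 5.2 The assumptions are needed

A positive lower bound on the errors is needed because of Set Cover. We now show the same for repetitions and for the confidence requirement.

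**Theorem 4.** *Fix $0<\eta<\eta'\le1/2$ and $\delta\in(0,1/2)$, and forbid repeated examples. For identification instances with $q=1$ and errors in $[\eta,\eta']$, it is NP-hard under randomized reductions to distinguish whether some set has failure probability at most $\delta$ or every set has failure probability at least $1-\delta$.*

*Proof.* Use the parameters of Theorem 3, with $\varepsilon<\rho'-1$. Choose a small $\nu\le s/2$ such that $1/\nu$ is an integer and $1+2\nu\le\rho'-\varepsilon$. Take $1/\nu-1$ disjoint copies of a Label Cover instance with soundness $s/2$. Add one copy of its graph in which every vertex has a single label. The union has soundness $s$, and we apply the reduction to it.

The last copy yields exactly $\nu k$ examples, which we call *scarce*. Put $c=m_0-\eta$. Add a bad concept $b^\circ$ that equals $1$ exactly on the scarce examples. Give it pass probability $\eta=m_0-c$ on these and $m_0+\nu c$ elsewhere. For small $\nu$, its errors lie in $[\eta,\eta']$.

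On the set from the completeness proof, $b^\circ$ has mean $m_0-\nu^2c$. It therefore adds only $o(1)$ to the failure probability.

In the No case, sets of size at most $(1+2\nu)k$ fail by Theorem 3. A larger set still contains at most $\nu k$ scarce examples, so on it $b^\circ$ has mean at least $m_0+\nu^2c/(1+2\nu)$. The target has mean $m_0+o(1)$. By (1), the set fails with probability $1-o(1)$. ∎

**Theorem 5.** *Fix $\eta\in(0,1/2)$ and put $\sigma=10^{-4}$. For identification instances with $q=1/2$ and errors in $[\eta,1/2]$, it is NP-hard to distinguish whether some set has failure probability at most $|G|^{-\sigma}$ or every multiset has success probability at most $|G|^{-\sigma}$.*

So condition (i) of Theorem 1 is optimal up to the value of the constant $A$, unless P = NP.

*Proof.* It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{0.9}$ from those with independence number at most $n^{0.1}$ (Håstad, 1999; Zuckerman, 2007). Write $i\sim j$ if $i=j$ or $ij$ is an edge. In the second case, the theorem of Motzkin and Straus (1965) gives, summing over ordered pairs,
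$$\sum_{i\sim j}y_iy_j\ge n^{-0.1}\Big(\sum_iy_i\Big)^2\qquad\text{for all }y\ge0.\tag{14}$$

**Construction.** Put $\Gamma=n^{100}$, $M=\lceil\sqrt n\rceil$ and $\tau=n^{-500}$. Create $\Gamma$ good concepts for every ordered pair $(i,j)$ of vertices. Create $\Gamma M$ bad concepts for every ordered pair with $i\sim j$. The target is any good concept.

For each vertex $w$, create $\tau^{-3}$ examples labelled $0$ by all concepts. A concept of the pair $(i,j)$ passes each of them with probability $\frac12+\tau(\mathbf 1[w=i]+\mathbf 1[w=j])$.

Add further examples on which all errors are $1/2$. Give each concept one such example that it alone labels $1$. Then add examples labelled $1$ by exactly the bad concepts, until these make up two thirds of $X$. The concepts are now distinct, and $q=1/2$ gives the intended sets $G$ and $B$.

Consider a multiset of size $k\ge1/\tau$, containing $k_i$ examples of vertex $i$. Put $a_i=2\tau k_i/\sqrt k$. By Berry–Esseen, for a concept $c$ of the pair $(i,j)$, the score $(2N_c-k)/\sqrt k$ is within Kolmogorov distance $O(\sqrt\tau)$ of $a_i+a_j+z_c$, where the $z_c$ are independent standard Gaussians. Replacing the scores one at a time changes the success probability by $O(|C|\sqrt\tau)=o(1/n)$.

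**Completeness.** Take all examples of the vertices in an independent set $I$ with $|I|\ge n^{0.9}$. The $a_i$ have a common value of at least $n^{249}$ on $I$, and are zero elsewhere. Except with probability $o(1/n)$, the Gaussian winner therefore belongs to a pair in $I\times I$. These pairs carry $\Gamma|I|^2$ good and $\Gamma M|I|$ bad concepts, with exchangeable scores. So the failure probability is $O(n^{-0.4})$.

**Soundness for $k<1/\tau$.** The likelihood ratio of every count to $\mathrm{Bin}(k,1/2)$ lies in $[e^{-5},e^4]$. Hence $P[N_b\ge t]\ge e^{-9}F_g(t)$ for all $b$, $g$ and $t$, where $F_g(t)=P[N_g\ge t]$. The variable $F_g(N_g)$ stochastically dominates a uniform variable on $[0,1]$. So $g$ beats all bad concepts with probability at most
$$\int_0^1(1-e^{-9}u)^{|B|}\,du\le e^9/|B|.$$
Taking $y=1$ in (14) gives $|B|\ge n^{0.4}|G|$. The success probability is thus $O(n^{-0.4})$.

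**Soundness for $k\ge1/\tau$.** We use the Gaussian scores and write $\bar\Phi=1-\Phi$. Choose $t$ so that the expected number of good scores above $t$ is $n^{-0.1}$. Put
$$z=t-2\max_ia_i,\qquad d_i=\max_ja_j-a_i,\qquad y_i=e^{-zd_i}.$$
Since $\Gamma\bar\Phi(z)\le1$, we have $z\ge10\sqrt{\ln n}$. The Gaussian hazard rate at $u>0$ lies between $u$ and $u+1/u$. So for $d\ge0$,
$$e^{-zd-d^2/2-d/z}\le\bar\Phi(z+d)/\bar\Phi(z)\le e^{-zd}.\tag{15}$$
The upper bound gives $\Gamma\bar\Phi(z)(\sum_iy_i)^2\ge n^{-0.1}$.

The left side of (14) is at least $1$, and pairs with $y_iy_j<n^{-3}$ contribute at most $1/n$ to it. Every other pair has $d=d_i+d_j\le3\ln n/z$, and so $d^2/2+d/z\le0.045\ln n+0.03$. By (15) and (14), for large $n$ the expected number of bad scores above $t$ is at least
$$\Gamma M\bar\Phi(z)\,n^{-0.05}\sum_{i\sim j}y_iy_j\ge Mn^{-0.25}\ge n^{0.25}.$$
The success probability is therefore at most $n^{-0.1}+\exp(-n^{0.25})+o(1/n)$.

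Since $|G|=n^{102}$, all three bounds are below $|G|^{-\sigma}$ for large $n$. ∎

## 6 Conclusion

Deductive errors change the computational problem that a teacher faces. For a perfect learner, efficient teaching loses a logarithmic factor in the worst case. For a prudent learner with errors in $[\eta,1-\eta]$, the loss is exactly $1/(4\eta(1-\eta))$, and linear programming followed by rounding attains it up to any $\varepsilon$.

The degree of our polynomial running time depends on $\eta$ and $\varepsilon$, and we have not tried to make it practical. It also remains open whether the quasi-polynomial time in Theorem 2 can be made polynomial. For uniform errors, this would give a polynomial-time approximation scheme.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.
- S. Barman, O. Fawzi and P. Fermé (2021). Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.
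- M. Charikar, A. Newman and A. Nikolov (2011). Tight hardness results for minimizing discrepancy. *SODA*.
- I. Dinur and D. Steurer (2014). Analytical approach to parallel repetition. *STOC*.
- U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.
- S. Goldman and M. Kearns (1995). On the complexity of teaching. *Journal of Computer and System Sciences* 50.
- J. Håstad (1999). Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica* 182.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- E. Hopf (1963). An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics* 12.
- H. Landau and L. Shepp (1970). On the supremum of a Gaussian process. *Sankhyā A* 32.
- T. Motzkin and E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.
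- P. Raghavan (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37.
- R. Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.
- A. Singla, I. Bogunovic, G. Bartók, A. Karbasi and A. Krause (2014). Near-optimally teaching the crowd to classify. *ICML*. arXiv:1402.2092.
- J. A. Telle, B. Håvardstun and J. Hernández-Orallo (2026). Teaching and learning under deductive errors. arXiv:2605.13384.
- T. Walsh and S. Goschin (2012). Dynamic teaching in sequential decision making environments. *UAI*. arXiv:1210.4918.
- X. Zhu (2013). Machine teaching for Bayesian learners in the exponential family. *NIPS*. arXiv:1306.4947.
- D. Zuckerman (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.
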